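# Discrete Entropy Estimation via Exact Missing Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverage-adjusted entropy estimators, such as Chao–Shen and the recent SENECA, correct the plugin method with an estimate of the missing mass. We ask what the true missing mass would be worth. An oracle reveals the support size $k$ and, after every $b$ of $n$ draws, reports the exact missing mass of the sample so far. For $k\ge n^{1+1/b}\log n$, we prove that the minimax root-mean-squared error of entropy estimation is, up to absolute constants,

$$n^{-1/\max(b,2)}\,\log\Big(1+\frac{k}{n\log n}\Big).$$

A single report therefore improves the worst-case error by at most a constant factor, and the same is true of a report after every $\log n$ draws. For fixed $b$, however, the sample complexity falls from $k/\log k$ to $(\log k)^{\max(b,2)}$. The transition occurs on the scale $b\asymp\log k/\log\log k$. For fixed $b$ we also determine the rate for every polynomially under-sampled alphabet.

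## 1 Introduction

Would entropy be easy to estimate if the missing mass were known? If one exact value is not enough, how often would it have to be reported?

These questions arise from SENECA (McCabe & Huang, 2026). That method estimates the number of unobserved labels, converts this number into a missing mass through a fixed-point equation, and inserts the result into the entropy estimator of Chao & Shen (2003). To motivate the equation, McCabe and Huang examine an "Oracle" setting in which the missing mass and the number of unobserved labels are both known. The best accuracy attainable in that setting limits what any improvement of the first two stages could deliver.

Existing lower bounds do not cover this oracle, because an exact probability can carry information that the sample lacks. If the missing mass is reported after every draw, its decrements reveal the probability of every observed label, and entropy estimation becomes exponentially easier. We study the whole range between one report and $n$ reports. To our knowledge, only the latter endpoint has been analyzed before.

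**Our contributions.**

1. We construct an **estimator that uses periodic reports of the missing mass** (Section 3).
2. We prove **matching lower bounds**, with constants independent of the reporting period $b$ (Section 4). In particular, for $k\ge600n$, **even $n/\log n$ evenly spaced exact reports leave the minimax rate unchanged**.
3. We characterize **when the oracle restores consistency**, and show that the **sample complexity passes through every power of $k$ between 0 and 1** as $b$ grows (Section 5).

## 2 Background

**Entropy estimation with reports.** Let $X_1,\dots,X_n$ be IID from a distribution $P=(p_u)$ on $k$ known labels, with every $p_u>0$. The number of unobserved labels is thus always known. The target is $H(P)=-\sum_up_u\log p_u$. The missing mass after $i$ draws is

$$M_i=\sum_up_u\mathbf 1\{u\notin\{X_1,\dots,X_i\}\}.$$

Write $n=mb$ and divide the sample into $m$ consecutive *batches* of $b$ draws. An estimator receives the sample and the *reports* $M_b,M_{2b},\dots,M_n$. Define

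$$R_b(n,k)=\inf_{\hat H}\sup_P\|\hat H-H(P)\|_2,\qquad \|Z\|_2=(\mathbb EZ^2)^{1/2},$$

and let $R(n,k)$ be the same risk without reports. Then $R_1\le R_b\le R$, and $R_b$ is non-increasing in $n$ along multiples of $b$. The Oracle setting of McCabe and Huang is $b=n$.

**Estimation from samples alone.** Constant accuracy requires $\Theta(k/\log k)$ samples (Valiant & Valiant, 2011). Wu & Yang (2016) and Jiao et al. (2015) proved that

$$R(n,k)\asymp\frac{k}{n\log k}+\frac{\log k}{\sqrt n}\qquad\text{when } n\gtrsim\frac{k}{\log k}.\tag{1}$$

Han et al. (2015) treat larger $k$. The range $k\ge n\log n$ is, asymptotically, what McCabe and Huang call the *support-risky* regime.

**Estimation from revealed probabilities.** Batu et al. (2005) and Canonne & Rubinfeld (2014) allow the estimator to query individual probabilities. Constant accuracy then takes $O(\log^2k)$ samples and queries, which is optimal (Caferov et al., 2015). Our case $b=1$ is the probability-revealing model of Onak & Sun (2018). Balasundaram & Thangaraj (2026) study other kinds of side information for estimating $P$ itself.

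**Missing mass estimation.** The minimax error for estimating $M_n$ from the sample has order $n^{-1/2}$ (Rajaraman et al., 2017), and the sharp constant is now known (arXiv:2612.09184). This precision does not suffice to simulate the oracle, since consecutive reports may differ by only about $b/k$.

**Conventions.** Throughout,

$$\eta=n^{-1/\max(b,2)}.$$

Logarithms are natural, and $n$ is assumed to exceed a sufficiently large threshold. This threshold, the constants $c,C$, and the constants in $\lesssim,\gtrsim,\asymp$ are absolute unless stated otherwise. A draw is *new* if its label has not occurred earlier.

## 3 Entropy estimation via reported missing mass

We begin by decomposing the entropy into scales. Let $L(t)=\sum_up_ue^{-tp_u}$ and $s=n/2$. The identity $\log(1/p)=\int_0^\infty(e^{-tp}-e^{-t})\,dt/t$ gives

$$H(P)=\log s+\gamma-I+\int_s^\infty L(t)\frac{dt}{t},\qquad I=\int_0^s(1-L(t))\frac{dt}{t},\tag{2}$$

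where $\gamma$ is Euler's constant. This is a continuous form of the discovery-rate representation of Chao et al. (2013). Since $L(t)\le k/(et)$, the integral beyond any $t_1$ is at most $k/t_1$.

The sample alone provides an estimator $\hat I$ of $I$, and an estimator $\tilde L(t)$ that is useful up to $t$ of order $n\log n$ (Lemma 1). The reports supply the larger values of $t$.

Put $n_j=(j-1)b$. The decrement $\Delta_j=M_{n_j}-M_{n_j+b}$ is the total probability of the labels first seen in batch $j$. For $t\ge s$, define

$$w_j(y)=e^{-ty}(1-y)^{-n_j}\quad(0\le y\le\tfrac12),\qquad w_j(y)=0\quad(y>\tfrac12),$$

$$Z_j=w_j(\Delta_j)\,\mathbf 1\{\text{all draws in batch } j\text{ are new}\}.$$

Let $\bar Z(t)$ be the average of $Z_j$ over $j\le\lceil m/4\rceil$. The factor $(1-y)^{-n_j}$ is a Horvitz–Thompson weight, which compensates for the requirement that these labels were not seen before. As a result, $\bar Z(t)$ approximately estimates $L(t)^b$. We take its $b$-th root, as is done with characteristic functions of grouped data (Linton & Whang, 2002; Duval & Kappus, 2016).

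With $D=\lceil(\log n)/4\rceil$, $t_0=s\max(1,\eta D)$ and $t_1=\max(t_0,k/\eta)$, our estimator is

$$\hat H=\log s+\gamma-\hat I+\int_s^{t_0}\tilde L(t)\frac{dt}{t}+\int_{t_0}^{t_1}\bar Z(t)^{1/b}\frac{dt}{t}.\tag{3}$$

The lemmas used below are stated and proved in Appendix A.

**Theorem 1.** *For all $b$ and $k$,*

$$R_b(n,k)\lesssim\eta\log\Big(\frac e\eta+\frac{k}{n\log n}\Big).$$

*Proof.* Apply Minkowski's inequality to the difference of (3) and (2). By Lemma 1, $\hat I$ contributes $O(n^{-1/2}\log n)$. This is $O(\eta\log(e/\eta))$ because $n^{-1/2}\le\eta\le1$.

The first integral is empty unless $\eta D>1$. In that case Lemma 1 bounds its error by $\eta+Cn^{-1/4}\log D\lesssim\eta$. By Lemma 2, the second integral contributes $O(\eta\log(t_1/t_0))$, where

$$t_1/t_0\le\max\Big(1,\frac{8k}{\eta^2n\log n}\Big).$$

The omitted tail is at most $k/t_1\le\eta$. ∎

If we replace $\eta$ by $1$ and drop the last integral in (3), no reports are used. Since $0\le L\le1$, the same proof recovers the known bound

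$$R(n,k)\lesssim\log\Big(e+\frac{k}{n\log n}\Big).\tag{4}$$

When $k$ is not much larger than $n$, repeated labels are common. Some batches then contain exactly one new label and reveal its probability. Using these batches gives a second bound.

**Theorem 2.** *Fix $b\ge3$. For $k\ge n$, with constants depending on $b$,*

$$R_b(n,k)\lesssim n^{-1/2}(k/n)^{(b-2)/2}\log k.$$

*Proof.* In (2), use $\hat I$, use the estimator of Lemma 3 on $[s,k\sqrt n]$, and drop the remaining tail. The interval has logarithmic length at most $\log(2k)$, and the tail is at most $n^{-1/2}$. Minkowski's inequality gives the result. ∎

## 4 Assessing the oracle via lower bounds

The intuition for the rate is as follows. A sum of $b$ probabilities says little about its very small terms unless all its terms are very small. If the very rare labels have total mass $\varepsilon$, a batch consists of them alone with probability $\varepsilon^b$. A mass of order $n^{-1/b}$ should therefore be undetectable. To prove this for reports of infinite precision, we conceal the rare labels behind other labels whose probabilities are smoothly random.

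### 4.1 Methods

Let $b\ge3$, $\eta\le\tau\le1$ and $k\ge200n/\tau$. Set

$$\theta=\frac{\tau}{100},\qquad\lambda=\log\frac1{6\theta},\qquad J=\lceil5\log n\rceil,\qquad a=\Big\lceil\frac{(J+1)\lambda}{b}\Big\rceil,$$

$$\beta=\frac a\theta,\qquad\rho=\frac{J}{3e^2\beta},\qquad B=\lceil n\tau^b\rceil.$$

Since $(\log n)/b=\log(1/\eta)$ and $\eta\ge n^{-1/3}$, these satisfy

$$\lambda>2,\qquad a\lesssim\log^2(e/\eta),\qquad\theta n\ge n^{2/3}/100,\qquad\rho\le J,\qquad B\le\min(n,2n\tau^b).\tag{5}$$

**Three kinds of labels.** We use one *anchor* label, denoted $0$, together with $K_0=\lfloor(1-3\theta)n/\theta\rfloor$ *masking* labels and $K=k-K_0-1\ge k/2$ *hidden* labels. From the hidden labels, form $B$ disjoint groups of size $\lfloor K/B\rfloor$.

For the hidden labels we use moment matching, following Wu & Yang (2016). Lemma 5 supplies probability measures $G_+,G_-$ on $(0,\rho]$ with the same first $J$ moments, with common mean at most $2\theta n/K$, and with

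$$d:=K\int x\log x\;(G_--G_+)(dx)\ \gtrsim\ \theta n\log\Big(1+\frac{k}{naJ}\Big).\tag{6}$$

**The experiment.**

1. Draw independent uniform signs $\omega_1,\dots,\omega_B$.
2. Give each non-anchor label an independent *intensity* $x_u$. Labels in group $g$ use $G_{\omega_g}$, and leftover hidden labels use $G_+$. Masking labels use the Gamma law with shape $a$ and rate $\beta$, whose mean is $\theta$.
3. Draw independent counts $N_u\sim\mathrm{Poisson}(x_u)$ for $u\ne0$. Let $\mathcal C$ be the event that their sum is at most $n$.
4. On $\mathcal C$, set $N_0=n-\sum_{u\ne0}N_u$ and draw $x_0\sim\mathrm{Gamma}(N_0+1,1)$. Order the $n$ draws uniformly at random. Put $W=\sum_ux_u$ and $P=(x_u/W)_u$, and compute the reports from $P$.

Write $\pi_r(x)=e^{-x}x^r/r!$. The conditional density of $x_0$ is $\pi_{N_0}(x_0)$. Hence, given $\mathcal C$, the signs and all intensities, the law of the counts is proportional to $\prod_u\pi_{N_u}(x_u)\mathbf 1\{\sum_uN_u=n\}$. This is the multinomial law, so the sample is exactly IID from $P$. Every estimator therefore has worst-case error at least $\|(\hat H-H(P))\mathbf 1_{\mathcal C}\|_2$ in this experiment.

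**Masked batches.** Call a batch *masked* if at least $b/\lambda$ of its draws are new masking labels. Let $\mathcal A_g$ be the event that $\mathcal C$ holds and no label of group $g$ is drawn in an unmasked batch. On $\mathcal C$, this event is determined by the sample.

### 4.2 Results

**Theorem 3.** *Let $b\ge3$, $\eta\le\tau\le1$, $k\ge200n/\tau$ and $\tau^{1-b/2}\ge\log^6n$. Then*

$$R_b(n,k)\gtrsim\frac{\tau^{1-b/2}}{\sqrt n}\,\log\Big(1+\frac{k}{n\log n\,\log^2(e/\eta)}\Big).$$

*The choice $\tau=\eta$ is permitted whenever $k\ge200n/\eta$, and it makes the first factor equal to $\eta$.*

*Proof.* Let $S=\sum_g\omega_g$. By Lemma 6, there are deterministic numbers $H_0$ and $\sigma\ge d/(4nB)$ such that

$$\|(H(P)-H_0-\sigma S)\mathbf 1_{\mathcal C}\|_2\lesssim n^{-1/2}\log n\log k.$$

Given any estimator $\hat H$, let $\hat S$ be $(\hat H-H_0)/\sigma$ clipped to $[-B,B]$, and put $U=\sum_g\omega_g\mathbf 1_{\mathcal A_g}$. Lemma 7 gives $\sum_g\Pr(\mathcal A_g)\ge0.9B$. Apply Lemma 8 to $(S-\omega_g-\hat S)/(2B)$, and to $\omega_{g'}\mathbf 1_{\mathcal A_{g'}}$ for $g'\ne g$. This yields

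$$\mathbb E[(S-\hat S)U]\ge0.9B-2B^2n^{-3},\qquad\mathbb EU^2\le B+B^2n^{-3}.$$

As $B\le n$, the Cauchy–Schwarz inequality gives $\|(S-\hat S)\mathbf 1_{\mathcal C}\|_2\ge\sqrt B/2$. Consequently

$$R_b(n,k)\ge\frac{d}{8n\sqrt B}-Cn^{-1/2}\log n\log k.$$

By (5) and (6), the first term is at least a constant times the claimed bound.

The logarithmic factor in that bound is $\gtrsim\log k/\log^4n$, as one sees by treating $k\ge n^2$ and $n\le k<n^2$ separately. The assumption $\tau^{1-b/2}\ge\log^6n$ therefore makes the second term negligible. Finally, $\eta^{1-b/2}=\eta\sqrt n\ge n^{1/6}$, which proves the last assertion. ∎

Combining the bounds gives our main result.

**Theorem 4.**

*(i) For every $b$ and every $k\ge(n\log n)/\eta$,*

$$R_b(n,k)\asymp n^{-1/\max(b,2)}\log\Big(1+\frac{k}{n\log n}\Big).$$

*(ii) For $b\ge\log n$ and $k\ge600n$,*

$$R_b(n,k)\asymp R(n,k)\asymp\log\Big(1+\frac{k}{n\log n}\Big).$$

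*(iii) Fix $b\ge2$ and $\kappa>1$. For $k\ge n^\kappa$, with constants depending on $b$ and $\kappa$,*

$$R_b(n,k)\asymp\frac{\log k}{\sqrt n}\,\min\Big(\frac kn,\;n^{1/b}\Big)^{(b-2)/2}.$$

*Proof.* (i) Put $r=k/(n\log n)\ge1/\eta$. Theorem 1 gives the upper bound. For $b\le2$, the lower bound follows from Lemma 4 and $R_2\ge R_1$. For $b\ge3$, use Theorem 3 with $\tau=\eta$, noting that $\log^2(e/\eta)\le C\sqrt r$ and $\log(1+\sqrt r/C)\gtrsim\log(1+r)$.

(ii) Here $\eta\ge1/e$, so Theorem 3 applies with $\tau=\eta$ and gives the lower bound on $R_b$. The upper bound on $R\ge R_b$ follows from (1) for $k\le n\log n$ and from (4) otherwise.

(iii) The upper bound follows from Theorems 1 and 2. The lower bound follows from Lemma 4 if $b=2$, and from Theorem 3 with $\tau=200\max(\eta,n/k)$ if $b\ge3$. ∎

## 5 Applications

**The oracle can restore consistency in the support-risky regime.** No estimator based on the sample alone is uniformly consistent there. The next result says exactly when reports change this.

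**Corollary 1.** *Let $b$ and $k\ge n\log n$ depend on $n$. As $n\to\infty$, $R_b(n,k)\to0$ if and only if*

$$n^{-1/\max(b,2)}\log\Big(1+\frac{k}{n\log n}\Big)\to0.$$

*In particular, if also $k=O(n\log n)$, consistency is possible if and only if $b=o(\log n)$.*

*Proof.* The condition forces $\eta\to0$, so Theorem 1 gives sufficiency. Conversely, suppose the expression is bounded away from zero along a subsequence. Wherever $k\ge(n\log n)/\eta$, Theorem 4(i) bounds the risk away from zero. Along the remaining terms, $\eta\log(1+1/\eta)$ is bounded away from zero, and hence so is $\eta$. Theorem 3 with $\tau=\eta$ then applies for large $n$ and gives the same conclusion. ∎

**The sample complexity moves from polylogarithmic to nearly linear.** Fix $\varepsilon>0$, and let $n^*$ be the least multiple $n$ of $b$ with $R_b(n,k)\le\varepsilon$.

**Corollary 2.** *As $k\to\infty$, the following hold. Constants may depend on $\varepsilon$ and, in the first row, on $b$.*

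| Reporting period | Sample complexity $n^*$ |
|---|---|
| $b$ fixed | $\Theta\big((\log k)^{\max(b,2)}\big)$ |
| $b\sim\alpha\log k/\log\log k$, with $\alpha>0$ fixed | $k^{\min(\alpha,1)+o(1)}$ |
| $\log k\le b\le k/\log k$ | $\Theta(k/\log k)$ |

*Proof.* By monotonicity, it suffices to evaluate the risk at the following sample sizes, rounded to multiples of $b$.

For fixed $b$ and $n=(A\log k)^{\max(b,2)}$, Theorem 4(i) gives $R_b\asymp1/A$. Take the constant $A$ small and then large.

In the second row, $n=k^\kappa$ with $0<\kappa<1$ gives $R_b=(\log k)^{1-\kappa/\alpha+o(1)}$. This diverges if $\kappa<\alpha$ and vanishes if $\kappa>\alpha$. Also $n^*\le k^{1+o(1)}$ by (1).

In the third row, apply Theorem 4(ii) at $n=Ak/\log k$ with $A$ small and then large. If $b$ exceeds the smaller of these sizes, the lower bound is immediate from $n^*\ge b$. ∎

## 6 Discussion

### 6.1 Conclusion

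In the worst case, ignorance of the missing mass is not what makes under-sampled entropy estimation hard. Knowing it exactly, together with the number of unobserved labels, leaves the minimax rate unchanged. The reports become useful when they are frequent enough to show how the missing mass is divided among labels. In the range of Theorem 4(i), they multiply the error by $n^{-1/\max(b,2)}$. Reports after every second draw thus achieve the same rate as revealing every observed probability, while reports after every third draw do not.

### 6.2 Limitations and future work

Our results are asymptotic and worst-case, and we have not optimized constants. They do not bear on SENECA's empirical advantage at $n=10$. We have not determined the rate for every triple $(n,k,b)$. For example, we leave open $k<600n$, and slowly growing $b$ with $k<(n\log n)/\eta$.

Even spacing is part of the model: an estimator allowed to choose the report times could make them consecutive. Our upper bounds also assume exact reports. The lower bounds persist when noise is added, and it would be interesting to find the precision that the upper bounds require.

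## A Auxiliary results

### A.1 Results supporting the upper bounds

The first lemma uses established devices: a harmonic-number estimator in the style of Grassberger (2003), and Euler smoothing (Efron & Thisted, 1976; Orlitsky et al., 2016).

**Lemma 1.** *There are estimators based on the sample alone such that $\|\hat I-I\|_2\lesssim n^{-1/2}\log n$ and, for $t\ge s$,*

$$\|\tilde L(t)-L(t)\|_2\le\frac{t}{sD}+Cn^{-1/4}.$$

*Proof.* Suppose first that we may use a $\mathrm{Poisson}(s)$ number of draws. The counts $N_u$ are then independent Poisson variables with means $x_u=sp_u$. For $N\sim\mathrm{Poisson}(x)$, we use the identity $\mathbb E[Nf(N-1)]=x\,\mathbb Ef(N)$ and the Poisson Poincaré inequality

$$\operatorname{Var}f(N)\le x\,\mathbb E(f(N+1)-f(N))^2.$$

Let $h_r=\int_0^1(1-(1-v)^r)\,dv/v$ be the $r$-th harmonic number, and set $\hat I=s^{-1}\sum_uN_uh_{N_u-1}$, omitting terms with $N_u=0$. Since $\mathbb Eh_N=\int_0^1(1-e^{-vx})\,dv/v$, this estimator is unbiased. The increment of $rh_{r-1}$ from $r$ to $r+1$ lies between $0$ and $1+h_r\le2+\log(1+r)$. The square of the last function is concave, so $\operatorname{Var}\hat I\le(2+\log(1+s))^2/s$.

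Next put $v=t/s$ and $z=1-1/v$. The Laguerre polynomials $\mathsf L_i(x)=\sum_r\binom ir(-x)^r/r!$ satisfy, for $x\ge0$ (Szegő, 1975),

$$|\mathsf L_i(x)|\le e^{x/2},\qquad e^{-vx}=(1-z)\sum_{i\ge0}z^ie^{-x}\mathsf L_i(x).$$

Define

$$\psi(r)=(1-z)\sum_{i<D}z^i(-1)^r\binom ir,\qquad\tilde L(t)=s^{-1}\sum_uN_u\psi(N_u-1).$$

Then $\mathbb E\psi(N)$ is the series above truncated to $i<D$. The bias of $\tilde L(t)$ is therefore at most $z^D\le e^{-D/v}\le v/D$. Since $|\psi|\le2^D$ and $\psi(r)=0$ for $r\ge D$, the variance is at most $D4^D/s\lesssim n^{-1/2}$.

If the Poisson sample size exceeds $n$, output zero instead. This event has probability at most $e^{-cn}$, and both targets are $O(\log n)$, so the bounds are unaffected. The randomization can be removed by averaging over it. ∎

**Lemma 2.** *For $t\ge s$, let $\zeta=\mathbb E\bar Z(t)$. Then*

$$\big\|\bar Z(t)^{1/2}-\zeta^{1/2}\big\|_2\le\sqrt{8/m},\qquad|\zeta^{1/b}-L(t)|\le3/m,\qquad\big\|\bar Z(t)^{1/b}-L(t)\big\|_2\lesssim\eta.$$

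*Proof.* For $j\le\lceil m/4\rceil$ we have $2n_j\le t$. Since $(1-y)^{-1}\le e^{2y}$ on $[0,\frac12]$, it follows that $0\le w_j\le1$.

For an ordered tuple $\mathbf u$ of $b$ distinct labels, let $p_{\mathbf u}$ and $y_{\mathbf u}$ be the product and the sum of their probabilities. Batch $j$ equals $\mathbf u$ and is entirely new with probability $p_{\mathbf u}(1-y_{\mathbf u})^{n_j}$. Thus, for each $j$,

$$\mathbb EZ_j=\zeta=\sum_{\mathbf u:\,y_{\mathbf u}\le1/2}p_{\mathbf u}e^{-ty_{\mathbf u}},\qquad\operatorname{Var}Z_j\le\zeta.$$

Let $i<j$. Batches $i$ and $j$ can equal $\mathbf u$ and $\mathbf v$ and both be entirely new only if the tuples are disjoint. The probability is then

$$p_{\mathbf u}p_{\mathbf v}(1-y_{\mathbf u}-y_{\mathbf v})^{n_i}(1-y_{\mathbf v})^{n_j-n_i-b}\le p_{\mathbf u}p_{\mathbf v}(1-y_{\mathbf u})^{n_i}(1-y_{\mathbf v})^{n_j-b}.$$

Here $2b\le2n_j\le t$, so convexity gives $e^{2by}\le1+(2b/t)e^{ty}$ for $y\ge0$. Hence

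$$\mathbb EZ_iZ_j\le\zeta\sum_{\mathbf v:\,y_{\mathbf v}\le1/2}p_{\mathbf v}e^{-ty_{\mathbf v}}e^{2by_{\mathbf v}}\le\zeta\Big(\zeta+\frac{2b}{t}\Big)\le\zeta^2+\frac{4\zeta}{m}.$$

It follows that $\operatorname{Var}\bar Z\le8\zeta/m$. The first claim now follows from $(\sqrt z-\sqrt\zeta)^2\le(z-\zeta)^2/\zeta$. It is trivial if $\zeta=0$.

Let $\zeta'$ be the sum defining $\zeta$ without the restriction $y_{\mathbf u}\le\frac12$. Then $0\le\zeta'-\zeta\le e^{-t/2}$. Each term of $L(t)$ is at most $1/(et)$, so summing over the entries of $\mathbf u$ one at a time gives

$$\big(L(t)-b/(et)\big)_+^b\le\zeta'\le L(t)^b.$$

Therefore $|\zeta^{1/b}-L(t)|\le b/(et)+e^{-t/(2b)}\le3b/(et)\le3/m$.

For $b\ge2$, the inequality $|x^{2/b}-y^{2/b}|\le|x-y|^{2/b}$ and Jensen's inequality give $\|\bar Z^{1/b}-\zeta^{1/b}\|_2\le(8/m)^{1/b}$. For $b=1$, the variance bound gives $\sqrt{8/m}$. The last claim follows because $1/m\le m^{-1/\max(b,2)}\le2\eta$. ∎

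**Lemma 3.** *Fix $b\ge3$, let $k\ge n$, and put $\tau=n/k$. For $t\ge s$ there is an estimator with $\|\hat L(t)-L(t)\|_2\lesssim n^{-1/2}\tau^{1-b/2}$, where constants depend on $b$.*

*Proof.* Write $L=L(t)$. We use the batches with $n/16\le n_j\le n/8$, whose number is of order $n$. Let $c_j=1-M_{n_j}$ be the reported coverage before batch $j$.

Labels with $p_u\ge1/(2k)$ carry mass at least $\frac12$. While the coverage is below $\frac14$, each draw is therefore a new such label with conditional probability at least $\frac14$. By a Chernoff bound, with probability at least $1-e^{-n/512}$, either $c_j\ge\frac14$ or at least $n/128$ such labels have been seen. Hence

$$\Pr(c_j<\tau/256)\le e^{-n/512}.$$

Set $Y_j=c_j^{1-b}w_j(\Delta_j)$ if $c_j\ge\tau/256$ and the last draw of batch $j$ is its only new draw. Otherwise set $Y_j=0$. Given the earlier batches, $Y_j$ has mean $V_j\mathbf 1\{c_j\ge\tau/256\}$, where

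$$V_j=\sum_{u\text{ unseen after }n_j\text{ draws}}p_uw_j(p_u)\in[0,1].$$

We have $L-e^{-t/2}\le\mathbb EV_j\le L$. The events that different labels are unseen are negatively correlated, and $2n_j\le t/2$, so

$$\operatorname{Var}V_j\le\sum_up_u^2e^{-3tp_u/2}\le2L/n.$$

Also $\mathbb EY_j^2\le(256/\tau)^{b-1}L$. Let $\bar Y$ be the average of the $Y_j$. Orthogonality of martingale differences and Minkowski's inequality give

$$\|\bar Y-L\|_2\lesssim\sqrt{\frac{L}{n\tau^{b-1}}}+e^{-n/1024}.$$

Now define

$$\hat L=\min(\bar Y,\tau)+\max(\bar Z^{1/b},\tau)-\tau,$$

and compare it with $L=\min(L,\tau)+\max(L,\tau)-\tau$. For $y\ge0$,

$$|\min(y,\tau)-\min(L,\tau)|\le\min(1,2\tau/L)\,|y-L|,$$

so the first term has error $O(n^{-1/2}\tau^{1-b/2})$. The map $z\mapsto\max(z^{2/b},\tau)$ is $\tau^{1-b/2}$-Lipschitz on $[0,\infty)$. The first two claims of Lemma 2 then give the same bound for the second term. ∎

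### A.2 Results supporting the lower bound when $b\le2$

The following is a version of the block construction of Caferov et al. (2015).

**Lemma 4.** *If $q=\lfloor k/(2n)\rfloor\ge2$, then $R_1(n,k)\ge(\log q)/(4\sqrt n)$.*

*Proof.* Split the labels into $2n$ blocks, each with at least $q$ labels and with mass $1/(2n)$. For each block, toss a fair coin. Either spread its mass uniformly, or put a fraction $1-\xi$ on its first label and spread the rest evenly over the others.

At least $n$ blocks are unvisited. Given the sample and all reports, their coins remain independent and fair. As $\xi\to0$, each coin changes the entropy by at least $(\log q-o(1))/(2n)$. The posterior variance of the entropy is thus at least $(\log q-o(1))^2/(16n)$. ∎

### A.3 Results supporting the lower bound when $b\ge3$

We use the notation of Section 4.1 and write $\phi(x)=x\log x$. All $o(1)$ terms are uniform in $b$, $k$ and $\tau$.

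**Lemma 5.** *There are probability measures $G_\pm$ on $(0,\rho]$ with the same first $J$ moments and common mean at most $2\theta n/K$ that satisfy (6).*

*Proof.* Put $\delta=\min(J^{-2},\,2\theta n/(K\rho))$ and $A=1+1/(J^2\delta)$. Let $q$ be the best uniform approximation to $\log$ on $[\delta,1]$ by polynomials of degree at most $J$, and let $E$ be its error.

The polynomial $q(Ay)-q(y)-\log A$ is bounded by $2E$ in absolute value on $[\delta,1/A]$, and equals $-\log A$ at $y=0$. By the extremal growth property of Chebyshev polynomials, and since $A\delta\le2/J^2$,

$$\log A\le2E\Big(\frac{1+\sqrt{A\delta}}{1-\sqrt{A\delta}}\Big)^J\lesssim E.$$

The duality between best approximation and moment matching (Wu & Yang, 2016, Appendix E) gives probability measures $\mu_\pm$ on $[\delta,1]$ with the same first $J$ moments and $\int\log y\,(\mu_--\mu_+)(dy)=2E$.

Complete $(\delta/y)\mu_\pm(dy)$ to probability measures by adding atoms at $0$, and rescale by $x=\rho y/2$. The resulting measures have the same first $J$ moments and mean $\rho\delta/2\le\theta n/K$. Their value of $d$ is $K\rho\delta E\gtrsim K\rho\delta\log A$.

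Let $z=K\rho/(2\theta nJ^2)\asymp k/(naJ)$. If $z\ge1$, then $K\rho\delta=2\theta n$ and $A=1+z$. If $z<1$, then $K\rho\delta=2\theta nz$ and $A=2$. Either way, (6) holds.

Finally, translate both measures by a sufficiently small positive number. The moments still match, the supports lie in $(0,\rho]$, the mean is at most $2\theta n/K$, and $d$ changes arbitrarily little. ∎

**Lemma 6.** *There are deterministic $H_0$ and $\sigma\ge d/(4nB)$ such that, with $S=\sum_g\omega_g$,*

$$\|(H(P)-H_0-\sigma S)\mathbf 1_{\mathcal C}\|_2\lesssim n^{-1/2}\log n\log k.$$

*Moreover, with probability $1-o(1)$, the event $\mathcal C$ holds and the masking labels absent from the sample have $P$-mass at least $1-6\theta$.*

*Proof.* Condition on $\omega$. The number $\bar x_0=n-\sum_{u\ne0}\mathbb Ex_u$ lies in $[\theta n,n]$ and does not depend on $\omega$.

Both $x^2$ and $\phi(x)^2$ are at most $x+x^3$. Hidden intensities are at most $J$, and masking intensities have third moment at most $6\theta^3$. Hence $\sum_{u\ne0}\mathbb E(x_u+x_u^3)\lesssim nJ^2$, so both $\sum_{u\ne0}N_u$ and $\sum_{u\ne0}\phi(x_u)$ have variance $O(nJ^2)$. By (5) and Chebyshev's inequality, $\Pr(\mathcal C)=1-o(1)$.

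On $\mathcal C$ we have $W-n=\sum_u(x_u-N_u)$. The non-anchor part of this sum has second moment at most $n$, and $\mathbb E[(x_0-N_0)^2\mid N_0]=N_0+2$. Also $x_0-\bar x_0=(x_0-N_0)-\sum_{u\ne0}(N_u-\mathbb EN_u)$. Therefore

$$\|(W-n)\mathbf 1_{\mathcal C}\|_2\lesssim\sqrt n,\qquad\|(x_0-\bar x_0)\mathbf 1_{\mathcal C}\|_2\lesssim J\sqrt n.$$

Define $H_\omega$ by $nH_\omega=\phi(n)-\phi(\bar x_0)-\sum_{u\ne0}\mathbb E\phi(x_u)$. Then $H_\omega=H_0+\sigma S$ with $\sigma=\lfloor K/B\rfloor\,d/(2Kn)\ge d/(4nB)$. Since $WH(P)=\phi(W)-\sum_u\phi(x_u)$,

$$n(H(P)-H_\omega)=(n-W)H(P)+[\phi(W)-\phi(n)]-[\phi(x_0)-\phi(\bar x_0)]-\sum_{u\ne0}[\phi(x_u)-\mathbb E\phi(x_u)].$$

By convexity, $|\phi(y)-\phi(y')|\le(1+2\log n)|y-y'|$ for $y\in[0,n^2]$ and $y'\in[1,n^2]$. Together with $0\le H(P)\le\log k$ and $k\ge n$, this proves the required bound on $\mathcal C\cap\{W\le n^2\}$.

The event $\mathcal C\cap\{W>n^2\}$ has probability $O(n^{-3})$. The bound just proved thus holds on an event of probability $1-o(1)$, which implies $|H_\omega|\lesssim\log k$. The remaining event therefore contributes only $O(n^{-3/2}\log k)$ to the norm.

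For the last claim, let $V$ be the total intensity of the masking labels with count zero. A masking intensity has second moment at most $2\theta^2$, so

$$\mathbb EV\ge K_0(\theta-2\theta^2)\ge(1-5\theta)n-1,\qquad\operatorname{Var}V\le n.$$

Since $\theta n/\sqrt n\to\infty$, Chebyshev's inequality gives $V/W\ge1-6\theta$ with probability $1-o(1)$. ∎

**Lemma 7.** $\sum_g\Pr(\mathcal A_g)\ge0.9B$.

*Proof.* Condition on $\mathcal C$ and $P$, so that the draws are IID. Say that a draw *fails* if the masking labels unseen just before it have mass at least $1-6\theta$, and it is not one of them. Given the past, each draw fails with probability at most $6\theta$. A given batch therefore has more than $b-b/\lambda$ failures with probability at most

$$2^b(6\theta)^{b-b/\lambda}=(12e\theta)^b\le(\tau/3)^b.$$

The expected number of draws in such batches is at most $n\tau^b/27\le B/27$.

On the event in the second part of Lemma 6, every draw that is not a new masking label fails. Every unmasked batch then has more than $b-b/\lambda$ failures. Each draw belongs to at most one group, so $\sum_g\Pr(\mathcal A_g)\ge(1-o(1))B-B/27$. ∎

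The final lemma shows that exact reports from masked batches reveal almost nothing about a group's sign. Its proof is a Lindeberg-type replacement argument.

**Lemma 8.** *Let $f$ be a function of the sample, the reports and $(\omega_{g'})_{g'\ne g}$, with $|f|\le1$. Then $|\mathbb E[f\,\omega_g\mathbf 1_{\mathcal A_g}]|\le n^{-3}$.*

*Proof.* Partition the non-anchor labels into $m+1$ *cells*: those first seen in batch $j$, for $1\le j\le m$, and those never seen. Let $T_j$ be the total intensity of cell $j$. The sample and the reports are functions of

$$\mathcal D=(X_1,\dots,X_n,\;x_0,\;T_1,\dots,T_{m+1}).$$

Fix a label $u$ in group $g$, and fix all other hidden intensities. For $x\in[0,\rho]$, let $Q_x$ be the sub-probability law of $\mathcal D$ on $\mathcal A_g$ when $x_u=x$, with the masking intensities integrated out. Conditioning on $N_u=r$ gives

$$Q_x=\sum_{r=0}^n\pi_r(x)\,Q_x^r,$$

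where each $Q_x^r$ is a sub-probability measure. We bound derivatives in $x$ in the total variation norm $\|\cdot\|$.

Under $Q_x^r$, the law of the sample and $x_0$ does not depend on $x$. Given these, the masking intensities are independent, with laws $\mathrm{Gamma}(a+N_v,\beta+1)$. The $T_j$ are thus independent, and changing $x$ only translates the total of the cell containing $u$.

On $\mathcal A_g$, that cell contains at least $b/\lambda$ masking labels. This holds by definition if $u$ is seen, and because $K_0-n\ge n$ if it is not. Its total is therefore a constant, plus $x$, plus a Gamma variable with rate $\beta+1$ and integer shape $\alpha\ge ab/\lambda\ge J+1$.

The Gamma densities $\varphi_\alpha$ with this rate satisfy $\varphi_\alpha'=(\beta+1)(\varphi_{\alpha-1}-\varphi_\alpha)$ for $\alpha\ge2$. It follows that $x\mapsto Q_x^r$ is $J$ times continuously differentiable, with

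$$\|\partial_x^iQ_x^r\|\le(2\beta+2)^i\qquad(0\le i\le J).$$

Likewise, $\pi_r'=\pi_{r-1}-\pi_r$ gives $\sum_r|\pi_r^{(i)}(x)|\le2^i$. By Leibniz's rule,

$$\|\partial_x^JQ_x\|\le(2\beta+4)^J\le(3\beta)^J.$$

Expand $Q_x$ at $x=0$ to order $J-1$. The polynomial part has the same integral under $G_+$ and $G_-$. Using $J!\ge(J/e)^J$ and $3\beta\rho=J/e^2$, we obtain

$$\Big\|\int Q_x\,(G_+-G_-)(dx)\Big\|\le\frac{(3\beta)^J}{J!}\,\rho^{J-1}\,\frac{4\theta n}{K}\le e^{-J}\,\frac{4\theta n}{K\rho}.$$

This bound is uniform in the other hidden intensities, so it survives averaging over them.

Now fix the other signs and switch the labels of group $g$ from $G_+$ to $G_-$ one at a time. There are at most $K$ such labels, so the law of $\mathcal D$ on $\mathcal A_g$ changes in norm by at most

$$\frac{4e^{-J}\theta n}{\rho}=\frac{12e^2\,a\,n\,e^{-J}}{J}\le n^{-3}.$$

Here we used $e^{-J}\le n^{-5}$ and $a\lesssim\log^2n$. The conditional expectation of $f\omega_g\mathbf 1_{\mathcal A_g}$ is half the difference of the integrals of $f$ under these two laws, which proves the lemma. ∎
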